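# HOW SIMPLY CAN MULTIPLIER EXACTNESS BE PROVED?

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give short proofs of both exactness theorems of Scherer (2003) for multiplier relaxations of robust performance with full ellipsoidal, repeated scalar and convex-hull blocks. The first states that an infeasibility certificate of rank one yields a violating uncertainty. The second states that the relaxation is exact for two full blocks, for one repeated block on a disk or circular arc of the extended plane, and for one hull block with two vertices. The block sets are nonempty, a repeated block includes ∞ whenever ∞ satisfies its constraints, and the performance index has a positive semi-definite right-lower block. The proofs rest on convex separation and the spectral theorem. They need no explicit Lagrange dual, no canonical form for Hermitian pairs and no solution of a Lyapunov equation.

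**Keywords:** Robust performance, full block multipliers, S-procedure, KYP lemma, rank one certificates

## 1. INTRODUCTION

Multipliers replace a robust performance question by a linear matrix inequality (LMI) which is in general only sufficient. Necessity is known for a few small structures from the theory of the structured singular value (Packard and Doyle, 1993; Meinsma *et al.*, 1997) and of the KYP lemma (Rantzer, 1996; Iwasaki *et al.*, 2000; Iwasaki and Hara, 2005). Scherer (2003) treated three types of blocks in one framework. He proved that a dual solution of rank one excludes conservatism, and he identified three structures that are always exact. The rank test was developed further in (Scherer, 2005; Ebihara *et al.*, 2009).

The purpose of this note is to simplify the proofs of these two theorems, under the standing assumptions of Section 2. The first theorem is reduced to a property of the multipliers alone: their quadratic inequalities describe exactly the graphs of the uncertainties. The second, which carries most of the original work, is obtained from one Hermitian eigenvalue problem for each structure. Two lemmas are needed, and each is proved in a few lines in Section 6.

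## 2. ROBUST PERFORMANCE AND ITS RELAXATION

At a fixed frequency the plant is a complex matrix $H$ with blocks $A,B,C,D$, acting as
$$z=Aw+B\xi,\qquad \eta=Cw+D\xi .$$
The performance index $P_p=P_p^*$ has right-lower block $R_p\ge0$. We write $\langle X,Y\rangle=\operatorname{Tr}(XY)$ for Hermitian matrices, and
$$m=\begin{pmatrix}w\\ \xi\end{pmatrix},\quad v=\begin{pmatrix}w\\ z\end{pmatrix},\quad L=\begin{pmatrix}I&0\\A&B\end{pmatrix},\quad \Pi=\begin{pmatrix}0&I\\C&D\end{pmatrix}^*P_p\begin{pmatrix}0&I\\C&D\end{pmatrix}.$$

An uncertainty $\Delta\in\boldsymbol\Delta_c$ is block diagonal with blocks $\Delta_k\in\boldsymbol\Delta_k$. It imposes $w_k=\Delta_kz_k$ on the corresponding parts $v_k=\operatorname{col}(w_k,z_k)$ of $v$. Every $\boldsymbol\Delta_k$ is nonempty and of one of the following types, each with its multiplier cone $\boldsymbol P_k$.

**Full blocks.** Let $P^k$ be Hermitian and nonsingular, with negative definite left-upper block. Then $\boldsymbol\Delta_k$ consists of all complex $\Delta_k$ with $\binom{\Delta_k}{I}^*P^k\binom{\Delta_k}{I}\ge0$, and $\boldsymbol P_k=\{\tau P^k:\tau\ge0\}$.

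**Repeated scalar blocks.** Let $P_0^k,\dots,P_{N_k}^k$ be Hermitian $2\times2$ matrices with negative determinants. We also allow $P_0^k=0$ if $N_k\ge1$. Set
$$\mathcal C_k=\{a\in\mathbb C^2:\ a^*P_0^ka=0,\ \ a^*P_j^ka\ge0\ \text{ for }j\ge1\}.$$
Each nonzero $a\in\mathcal C_k$ represents a block $\delta I$ with $\delta=a_1/a_2\in\mathbb C\cup\{\infty\}$. The relation $w_k=\delta z_k$ means that $v_k=a\otimes u$ for some vector $u$. The multipliers are the matrices $\sum_jP_j^k\otimes X_j$ with $X_0=X_0^*$ and $X_j\ge0$ for $j\ge1$.

**Convex-hull blocks.** Here $\boldsymbol\Delta_k=\operatorname{con}\{\Delta_1^k,\dots,\Delta_{N_k}^k\}$. The multipliers are all Hermitian $P_k$ with negative semi-definite left-upper block and $\binom{\Delta_j^k}{I}^*P_k\binom{\Delta_j^k}{I}\ge0$ for all $j$.

This is the setting of (Scherer, 2003), with two conventions made explicit. Nonemptiness is tacit there. Moreover, ∞ is admitted there for unbounded sets, but the proof decides this from the $(1,1)$ entries of the $P_j^k$, and we take that test as the definition. Section 4 shows that the first theorem is false without these conventions.

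Let $\mathcal G(\Delta)$ be the subspace of all $v$ with $w=\Delta z$; its dimension is the length of $z$. Let $\mathcal G$ be the union of these graphs over $\boldsymbol\Delta_c$. The loop is well-posed at $\Delta$ if
$$\operatorname{col}(w,Aw)\in\mathcal G(\Delta)\ \Longrightarrow\ w=0, \tag{1}$$
which for finite $\Delta$ means $\det(I-A\Delta)\ne0$. Then each $\xi$ determines exactly one $w$ with $Lm\in\mathcal G(\Delta)$, and this defines $\eta=(\Delta\star H)\xi$. *Robust performance* (RP) requires, for all $\Delta\in\boldsymbol\Delta_c$, both (1) and
$$\begin{pmatrix}I\\ \Delta\star H\end{pmatrix}^*P_p\begin{pmatrix}I\\ \Delta\star H\end{pmatrix}<0. \tag{2}$$

RP is equivalent to the single condition
$$m^*\Pi m<0\quad\text{for all } m\ne0\text{ with }Lm\in\mathcal G. \tag{3}$$
Indeed, at a well-posed $\Delta$ this is (2). At an ill-posed $\Delta$ it fails for some $m=\operatorname{col}(w,0)$, because $m^*\Pi m=w^*C^*R_pCw\ge0$.

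Let $\boldsymbol P$ be the convex cone of all Hermitian $P$ with $v^*Pv=\sum_kv_k^*P_kv_k$ and $P_k\in\boldsymbol P_k$. Then
$$v^*Pv\ge0\quad\text{for all }v\in\mathcal G,\ P\in\boldsymbol P. \tag{4}$$
For full blocks this is the definition. For repeated blocks it follows from $(a\otimes u)^*(P_j^k\otimes X_j)(a\otimes u)=(a^*P_j^ka)(u^*X_ju)$, and for hull blocks from concavity in $w_k$. By (3) and (4), RP holds if
$$L^*PL+\Pi<0\quad\text{for some }P\in\boldsymbol P. \tag{5}$$
The relaxation is *exact* if RP and (5) are equivalent.

## 3. WHY ARE THESE RELAXATIONS EXACT?

A *certificate* is a nonzero matrix $M\ge0$ with
$$\langle\Pi,M\rangle\ge0,\qquad\langle L^*PL,M\rangle\ge0\ \text{ for all }P\in\boldsymbol P. \tag{6}$$
A certificate clearly rules out (5). Conversely, if (5) fails, the convex set $L^*\boldsymbol PL+\Pi$ misses the open cone of negative definite matrices. Separation gives a nonzero $M\ge0$ with $\langle L^*PL+\Pi,M\rangle\ge0$ on $\boldsymbol P$. This is (6), since $\boldsymbol P$ is a cone containing zero.

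In (Scherer, 2003) a certificate carries further positive semi-definite dual variables. The dual equations there give the first inequality in (6). They also express $\langle L^*PL,M\rangle$ as a sum of pairings of these variables with the inequality constraints on $P$, which gives the second. Hence the following result contains the main theorem of that paper.

**Theorem 1.** *In the setting of Section 2, a certificate of rank one exists if and only if (1) or (2) fails for some $\hat\Delta\in\boldsymbol\Delta_c$.*

**Proof.** The matrix $mm^*$ is a certificate exactly if $m\ne0$, $m^*\Pi m\ge0$ and $v=Lm$ satisfies $v^*Pv\ge0$ for all $P\in\boldsymbol P$. In view of (3) and (4), we only have to show that this last property implies $v\in\mathcal G$. Each $\boldsymbol P_k$ contains zero, so we may consider one block at a time and drop its index.

*Full block.* Completing the square writes the defining form as
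$$z^*Sz-(w-\Delta_0z)^*Q(w-\Delta_0z)$$
with $Q>0$ and $S$ nonsingular. The block set is $\{\Delta:(\Delta-\Delta_0)^*Q(\Delta-\Delta_0)\le S\}$, and since it is nonempty, $S>0$. The form is nonnegative at $v$, so some contraction $\Theta$ maps $S^{1/2}z$ to $Q^{1/2}(w-\Delta_0z)$. Take $\Delta=\Delta_0+Q^{-1/2}\Theta S^{1/2}$.

*Repeated block.* For $a_y=\operatorname{col}(y^*w,y^*z)$ we have $v^*(P_j\otimes yy^*)v=a_y^*P_ja_y$. Hence the subspace of all $a_y$ lies in $\mathcal C$. Since $\mathcal C\ne\mathbb C^2$, this subspace is contained in $\mathbb Ca$ for some nonzero $a\in\mathcal C$. Thus $v=a\otimes u$.

*Hull block.* If $z=0$, the multiplier $\operatorname{diag}(-I,\tau I)$ with large $\tau$ forces $w=0$. Otherwise scale $v$ so that $\|z\|=1$. If $w\notin\operatorname{con}\{\Delta_jz\}$, choose $y$ and a real $c$ with $\operatorname{Re}y^*w<c<\operatorname{Re}y^*\Delta_jz$ for all $j$, and set
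$$P=\begin{pmatrix}0&yz^*\\ zy^*&\tau(I-zz^*)-2c\,zz^*\end{pmatrix}.$$
Each matrix $\binom{\Delta_j}{I}^*P\binom{\Delta_j}{I}$ has the positive value $2(\operatorname{Re}y^*\Delta_jz-c)$ at $z$, and $\tau$ adds $\tau I$ to its block on $z^\perp$. By a Schur complement it is positive definite for large $\tau$. So $P$ is a multiplier, yet $v^*Pv=2(\operatorname{Re}y^*w-c)<0$, a contradiction. ∎

**Theorem 2.** *In the setting of Section 2, the relaxation is exact if the uncertainty consists of*

- *two full blocks, or*
- *one repeated block with $N_k=1$, or*
- *one convex-hull block with $N_k=2$.*

**Proof.** Assume RP, and suppose that (5) fails. Factor a certificate as $M=RR^*$, where $R$ has full column rank $r$, and put $V=LR$. Then (6) gives $\operatorname{Tr}(V^*PV)\ge0$ for all $P\in\boldsymbol P$. We reach a contradiction as soon as we find
$$\text{an orthonormal basis }x_1,\dots,x_r\text{ of }\mathbb C^r\text{ with all }Vx_\nu\in\mathcal G, \tag{7}$$
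since (3) then gives $\langle\Pi,M\rangle=\sum_\nu(Rx_\nu)^*\Pi(Rx_\nu)<0$.

• *Two full blocks.* The cone $L^*\boldsymbol PL$ has two generators $Q_1,Q_2$. Lemma 3 with $Q_3=\Pi$ turns $M$ into a certificate $mm^*$, which contradicts Theorem 1.

• *One repeated block with $P_0\ne0$.* In this step we also allow $P_1=0$. The set of nonzero $a$ with $a^*P_0a=0$ is connected, and $a^*P_1a\ge0$ at one of its points. So $a^*P_1a$ either vanishes somewhere on this set or is positive throughout. In the latter case replace $P_1$ by zero; then $\mathcal C$ is unchanged and $M$ is still a certificate. We may thus fix $a\ne0$ with
$$a^*P_0a=a^*P_1a=0 .$$
Choose $b$ with $a^*P_0b=i$, and add an imaginary multiple of $a$ to achieve $b^*P_0b=0$. Since $a,b$ is a basis of $\mathbb C^2$, we can write $V=a\otimes F+b\otimes G$.

The multipliers $\pm P_0\otimes yy^*$ show that $y^*FG^*y$ is real for all $y$, so $FG^*$ is Hermitian. With $c=2\operatorname{Re}a^*P_1b$ and $d=b^*P_1b$, the multipliers $P_1\otimes yy^*$ give
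$$c\,y^*FG^*y+d\,y^*GG^*y\ge0\quad\text{for all }y. \tag{8}$$
Let $x$ belong to the basis of Lemma 4. If $Gx=0$, then $Vx=a\otimes Fx\in\mathcal G$. Otherwise $Vx=(ta+b)\otimes Gx$, where $t=y^*FG^*y$ and $y^*GG^*y=x^*x=1$. At $ta+b$ the form $P_0$ vanishes, and the form $P_1$ equals $ct+d$, which is nonnegative by (8). This proves (7).

• *One repeated block with $P_0=0$.* RP holds in particular on the boundary circle $a^*P_1a=0$. By the preceding step, some Hermitian $X$ satisfies $L^*(P_1\otimes X)L+\Pi<0$. We show that $X\ge0$, so that (5) holds after all.

Choose a basis $a,b$ in which the form $P_1$ is $\operatorname{diag}(-1,1)$, and write $\operatorname{col}(I,A)=a\otimes F+b\otimes G$. If $Fw=\lambda Gw$ with $|\lambda|\le1$, then $\operatorname{col}(w,Aw)=(\lambda a+b)\otimes Gw\in\mathcal G$, so $w=0$ by (1). Hence $F$ is invertible and $K=GF^{-1}$ has spectral radius less than one. The left-upper block of the LMI reads
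$$G^*XG-F^*XF+C^*R_pC<0 .$$
Therefore $X\ge K^*XK$, and by iteration $X\ge(K^l)^*XK^l\to0$.

• *One hull block with two vertices.* Write $V=\operatorname{col}(W,Z)$, $F=W-\Delta_1Z$ and $G=\Delta_2Z-W$. For any $y$ and $\operatorname{Re}\theta\ge0$, the form
$$\operatorname{Re}\left[\theta\,(\Delta_2z-w)^*yy^*(w-\Delta_1z)\right]$$
vanishes for $w=\Delta_1z$ and for $w=\Delta_2z$, and is nonpositive for $z=0$. It is thus a multiplier, and summing it over the columns of $V$ gives $\operatorname{Re}(\theta\,y^*FG^*y)\ge0$. The choices $\theta=1,\pm i$ yield $FG^*\ge0$. So each vector $x$ in the basis of Lemma 4 satisfies $Gx=0$, or $Fx=tGx$ with $t\ge0$. This means
$$Wx=\Delta_2Zx\qquad\text{or}\qquad Wx=\frac{\Delta_1+t\Delta_2}{1+t}\,Zx,$$
which proves (7). ∎

Let us compare these arguments with earlier ones. The original proof of Theorem 1 is already short, and the gain there is moderate. The dual variables and their equations disappear, ∞ needs no separate case, and the steps left to the reader for full and repeated blocks are included. The choice of a large $\tau$ is Finsler's familiar device.

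The gain is larger for Theorem 2. Separating and then splitting the dual matrix is the method of Rantzer (1996), continued in (Meinsma *et al.*, 1997; Iwasaki *et al.*, 2000). The decomposition (7) for arcs is also known; see Theorem 1 of Chao and Vandenberghe (2017), which is stated in homogeneous coordinates as well. The proofs for general arcs that we know, such as those in (Scherer, 2003; Iwasaki and Hara, 2005), first bring the pair $(P_0,P_1)$ into a normal form and then distinguish cases. Our Lemma 4 is in substance the computation in the first case of Scherer's Lemma 5. The simplification is that this computation alone suffices. Taking an endpoint of the arc as the basis vector $a$ removes the term $FF^*$ from (8), and if there is no endpoint, the inequality can be discarded. The same lemma settles the hull block directly, whereas Scherer (2003) refers to the repeated case without translating the multipliers.

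For disks, Scherer (2003) solves a Lyapunov equation in order to modify the certificate; see also (Ebihara *et al.*, 2008). We use instead the classical passage from the KYP lemma to the bounded real lemma.

The statement of Lemma 3 is known (Fradkov and Yakubovich, 1979; Scherer, 2003; Huang and Zhang, 2007). Our proof adapts an idea from the proof of the real S-lemma in (Ben-Tal and Nemirovski, 2001), where one form is diagonalized and the eigenvectors are added with signs. We add them with phases, chosen one at a time. This replaces the theorem on unitary similarity to a matrix with zero diagonal that is invoked in (Scherer, 2003).

## 4. EXAMPLES

To illustrate (7), take $z=\xi$, $\eta=w$, the hull block $[-1,1]$ and $P_p=\operatorname{diag}(-1,4)$. Then $L=I$ and $\Pi=\operatorname{diag}(4,-1)$. Every multiplier has $p_{22}\ge-p_{11}\ge0$, so $M=\operatorname{diag}(1,4)$ is a certificate. Neither eigenvector of $M$ gives a certificate of rank one. With $R=\operatorname{diag}(1,2)$ we find $F=(1\ \ 2)$ and $G=(-1\ \ 2)$, and Lemma 4 gives
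$$Rx_1=\tfrac1{\sqrt5}\operatorname{col}(-1,4),\qquad Rx_2=\tfrac1{\sqrt5}\operatorname{col}(2,2).$$
These vectors lie on the graphs of $-1/4$ and $1$, and $\Pi$ takes the values $-12/5$ and $12/5$ on them. Hence $\hat\Delta=1$ violates (2).

The conventions of Section 2 are needed even for scalar signals and $H=0$.

- For $P_p=\operatorname{diag}(1,0)$, the vector $m=\operatorname{col}(0,1)$ gives a certificate whatever the block set is. An empty set, however, contains no violating uncertainty.
- Suppose that $\operatorname{col}(1,0)\in\mathcal C$ although the finite part of the block set is bounded, as for a triangle defined by three half-planes. For $P_p=\operatorname{diag}(-1,0)$, the vector $m=\operatorname{col}(1,0)$ gives a certificate, while every finite $\delta$ satisfies (1) and (2). So ∞ has to be admitted.

## 5. CONCLUSIONS

In the setting of Section 2, rank one certificates are conclusive because the multipliers describe the graphs of the uncertainties exactly. For the three small structures, a single Hermitian eigenbasis turns a certificate into a violating signal. One adds its vectors with suitable phases for two full blocks, and selects one of them for an arc or a segment. Disks follow from their boundary circles.

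## 6. AUXILIARY RESULTS

**Lemma 3.** *Let $Q_1,Q_2,Q_3$ be Hermitian and let $M\ge0$ be nonzero. Then some complex vector $m\ne0$ satisfies $m^*Q_jm\ge\langle Q_j,M\rangle$ for $j=1,2,3$.*

**Proof.** Write $M=RR^*$ with $R$ of full column rank, and let $x_1,\dots,x_r$ be an orthonormal eigenbasis of $R^*Q_1R$. The vectors $m_\nu=Rx_\nu$ are linearly independent and mutually $Q_1$-orthogonal, and $M=\sum_\nu m_\nu m_\nu^*$. Put $s_0=0$ and $s_\nu=s_{\nu-1}+\theta_\nu m_\nu$ with $|\theta_\nu|=1$. Then
$$s_\nu^*Q_js_\nu=s_{\nu-1}^*Q_js_{\nu-1}+m_\nu^*Q_jm_\nu+2\operatorname{Re}(\theta_\nu\,s_{\nu-1}^*Q_jm_\nu).$$
The last term vanishes for $j=1$. For each of $j=2,3$ it is nonnegative on a closed half of the unit circle. Two closed half circles always meet, and we choose $\theta_\nu$ in both. Summing over $\nu$ shows that $m=s_r\ne0$ has the required properties. ∎

**Lemma 4.** *Let $F,G\in\mathbb C^{n\times r}$ be such that $FG^*$ is Hermitian. Then $\mathbb C^r$ has an orthonormal basis in which every vector $x$ satisfies either $Gx=0$ or, for some $y$,*
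$$x=G^*y,\qquad Fx=tGx,\qquad t=y^*FG^*y .$$

**Proof.** The matrix $G$ maps $E=\operatorname{im}G^*$ bijectively onto $\operatorname{im}G$. For $x=G^*y$ we have $Fx=GF^*y\in\operatorname{im}G$, so $Fx=GTx$ defines a linear map $T:E\to E$. Since
$$x^*Tx=y^*GTx=y^*FG^*y$$
is real, $T$ is self-adjoint. Take an orthonormal eigenbasis of $T$, whose eigenvalues are $t=x^*Tx$, and complete it by an orthonormal basis of $E^\perp=\ker G$. ∎
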